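# NODE-CAPACITATED PLANAR ROUTING WITH DEMANDS ON FACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study routing under node-capacities in an undirected plane graph in which the two ends of each demand lie on a common face. Any number of faces may carry demands, and demands in the same face may cross. We prove that every fractional routing of integer demands can be turned, in polynomial time, into an integer routing that increases the occupancy of each node and each edge by at most an absolute additive constant (our proof gives 250). Up to the value of the constant, this extends the additive rounding theorem of Frank, Shepherd, Tandon and Végh from rings to a class containing the one-face, two-face and fully planar instances of classical multiflow theory.

We also determine the worst-case congestion of rounding in the node-capacitated Lucchesi–Younger setting, where the supply digraph is acyclic and its union with the demand digraph is planar. Here no additive constant suffices. If a fractional routing obeys integer node-capacities, then an integer routing obeys twice these capacities, and the factor two cannot be lowered even when all capacities are large.

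## 1 Introduction

A routing instance consists of a **supply** graph $G=(V,E)$, a **demand** graph $H=(V,D)$, and a demand $h(f)\ge 0$ for each $f\in D$. Graphs have no loops but may have parallel edges. Unless stated otherwise, they are undirected and $h$ is integer-valued. A **fractional routing** $x$ distributes, for each $f\in D$, a total weight of exactly $h(f)$ among the simple paths of $G$ joining the ends of $f$. It is an **integer routing** if all weights are integers.

The **occupancy** $o_x(e)$ of an edge is the total weight of the paths using it. The occupancy $o_x(v)$ of a node is the total weight of the paths having $v$ as an internal node. We say that $x$ **obeys** an edge-capacity $g$, or a node-capacity $c$, if $o_x(e)\le g(e)$ for all $e$, or $o_x(v)\le c(v)$ for all $v$, respectively.

Frank, Shepherd, Tandon and Végh [5] proved that if $G$ is a ring and some fractional routing obeys an integer node-capacity $c$, then some integer routing obeys $c+1$. An exact algorithm for rings was later found by Frank, Király and Kotnyek [4]. The authors of [5] stressed how little of the theory of edge-capacitated routing has a counterpart for nodes, since splitting nodes destroys the structure on which that theory rests. As an example they named the node-capacitated version of the planar acyclic case, whose edge version follows from the theorem of Lucchesi and Younger [10].

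We ask how far the additive theorem for rings extends. Call an instance **cofacial** if $G$ is a plane graph and, for every demand edge, some face of $G$ has both of its ends on its boundary. Our main result is that additive rounding is possible for every cofacial instance. In the Lucchesi–Younger setting it is impossible, and the right answer there is a factor of two.

We shall use the following notation. For a function $g$ on the edges of a graph, $d_g(X)$ is its sum over the edges with exactly one end in the node set $X$. Counting path ends and passages at a node gives

$$\sum_{e\ni v}o_x(e)=d_h(v)+2o_x(v). \tag{1}$$

Thus a routing obeying an edge-capacity $g$ satisfies $o_x(v)\le (d_g(v)-d_h(v))/2$. The idea of controlling nodes by choosing a suitable $g$ comes from [5].

We write $\gamma^+=\max(\gamma,0)$. A **bond** is a minimal non-empty edge-cut. In a 2-connected plane graph every face $F$ is bounded by a circuit $\partial F$, the bonds are the circuits of the dual graph, and the edges at a node form a bond. Moreover, the dual stays connected when one face is deleted.

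## 2 The edge-cut criterion and earlier results

The **edge-cut criterion** asks that $d_g(X)\ge d_h(X)$ for every $X\subseteq V$. It is necessary for the existence of a fractional routing obeying $g$. In a connected graph it is enough to check it for bonds.

**THEOREM 2.1 (Okamura and Seymour [14])** *Let $G$ be a plane graph with the ends of all demand edges on one face, and assume the edge-cut criterion. Then some fractional routing obeys $g$. If $g$ is integer-valued and $d_g(v)+d_h(v)$ is even for every node $v$, then some integer routing obeys $g$.*

The same conclusions hold when each demand edge lies in one of two fixed faces (Okamura [13]) and when $G+H$ is planar (Seymour [18]). All three classes are cofacial. In each, integer edge-capacities need be raised by at most one to correct the parities. This correction may, however, raise the occupancy of a node in proportion to its degree.

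For general cofacial instances the edge-cut criterion is not sufficient. Naves and Weibel [12] showed that, for integer $g$, it implies an integer routing obeying $(2\lceil\log_2k\rceil+2)g$, where $k$ bounds the number of terminals on a face. For fractional routings a constant factor is known.

**THEOREM 2.2 (Kumar [8])** *There is a constant $\kappa$ such that every cofacial instance satisfying the edge-cut criterion has a fractional routing obeying $\kappa g$.*

For node-capacities, Lee, Mendel and Moharrami [9] proved a constant bound on the fractional flow-cut gap when all terminals are on one face. For planar $G+H$, Schlomberg, Thiele and Vygen [16] approximated the maximum number of node-disjoint paths within a constant factor. Chekuri, Naves, Poremba and Shepherd [3] rounded planar multiflows whose paths do not cross with edge-congestion two. In arbitrary graphs, randomized rounding [15] gives occupancy $c(v)+O(\sqrt{c(v)\log n}+\log n)$, where $n=|V|$.

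We know of no earlier additive constant for node-capacities even when $G+H$ is planar. Nor do we know of one for edge-capacities in general cofacial instances.

Two graph-theoretic tools will be needed. A **circuit graph** is a 2-connected plane graph with a specified face $F$ such that, whenever at most two nodes are deleted, every remaining component meets $\partial F$.

**THEOREM 2.3 (Barnette [2]; see also [6])** *Every circuit graph has a spanning tree of maximum degree at most three.*

**Proposition 2.4 (Hakimi [7])** *Let $b$ be a non-negative integer function on the nodes of a graph. There is an orientation with out-degrees at most $b$ if and only if every node set $X$ induces at most $\sum_{v\in X}b(v)$ edges.*

## 3 The main results

**THEOREM 3.1** *For every fractional routing $x$ of an undirected cofacial instance with integer demands, there is an integer routing $z$ such that*

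$$o_z(v)\le o_x(v)+250\quad(v\in V),\qquad o_z(e)\le o_x(e)+250\quad(e\in E).$$

*If $x$ is given as a list of paths with rational weights, then $z$ can be computed in polynomial time.*

In particular, given $c$, one can either certify that no fractional routing obeys $c$ or find an integer routing obeying $c+250$. Some excess is unavoidable for a polynomial algorithm unless P = NP, because the node-disjoint paths problem is NP-complete even for planar $G+H$ [11]. We have not optimized the constant.

The first consequence replaces the logarithmic factor of [12] by a constant.

**Corollary 3.2** *If a cofacial instance with integer $g$ and $h$ satisfies the edge-cut criterion, then some integer routing obeys $(\kappa+250)g$.*

*Proof.* Delete the edges of capacity zero, which keeps the instance cofacial, and apply Theorems 2.2 and 3.1. •

The second concerns **unsplittable** routings, in which each demand uses a single path. For edge-capacities in outerplanar graphs, sharper and purely additive bounds are known; see [1].

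**Corollary 3.3** *Let $x$ be a fractional routing of a cofacial instance with positive real demands of size at most $\Delta$, and let $0<\varepsilon\le1$. There is an unsplittable routing $z$ with $o_z\le(1+\varepsilon)o_x+500\Delta/\varepsilon$ on every node and edge.*

*Proof.* Round each demand up to the nearest number $\Delta(1+\varepsilon)^{-j}$ with $j\ge0$ an integer, scaling its paths accordingly. Apply Theorem 3.1 to each class of equal demands, using their common value as the unit. The errors sum to at most $250\Delta\sum_{j\ge0}(1+\varepsilon)^{-j}\le500\Delta/\varepsilon$. •

In a directed instance all paths must be directed. If $G$ is acyclic and $G+H$ is planar, then by [10] fractional and integer solvability are equivalent for integer arc-capacities. Node-capacities behave differently.

**THEOREM 3.4** *Consider directed instances with $G$ acyclic, $G+H$ planar, and integer demands and node-capacities.*

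(A) *If some fractional routing obeys $c$, then some integer routing obeys $2c$.*

(B) *For every integer $k\ge1$ there is such an instance in which all capacities are at least $k$ and some fractional routing obeys them, while every integer routing has occupancy at least $2k$ at some node of capacity $k$.*

Consequently $2c$ cannot be replaced by $\alpha c+\beta$ for any constants $\alpha<2$ and $\beta$.

## 4 The proof

This section proves the existence statement of Theorem 3.1. We first round the demands of a single face with an additive error (Lemma 4.2). Doing this for each face separately is not enough, since paths belonging to many faces may pass through one node.

We therefore uncross the paths of different faces. After that, each node lies deep inside the flow of at most one face not incident to it (Lemmas 4.3 and 4.4). We then remove an outer layer of constant thickness from the flow of each face and compensate along the boundary of that face. This pays for the rounding at all nodes that are neither deep nor on the boundary (Lemma 4.5). Finally, planarity lets us distribute the boundary errors so that a node receives them from at most five faces (Lemmas 4.6 and 4.7).

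Call a routing **uniform** if it is a list of paths, with repetitions allowed, all of the same weight.

**Claim 4.1** *It suffices to prove the following. If $G$ is simple and 2-connected, $x$ is uniform and $r\in V$, then there is an integer routing $z$ with*

$$o_z(v)\le o_x(v)+247\quad(v\in V),\qquad o_z(r)\le o_x(r). \tag{2}$$

*Proof.* Subdividing every edge makes $G$ simple and reduces edge occupancies to node occupancies. We may assume that $G$ is connected.

Suppose that $x$ uses $m$ paths. Route the integer part of each weight permanently. The remaining demands are integers of total size less than $m$. Round the remaining weights up or down to multiples of $1/m$, preserving the total for each demand. No occupancy changes by more than one, and we obtain a uniform routing with at most $m^2$ paths.

All paths of a given demand traverse the same sequence of blocks of $G$, entering and leaving each at the same nodes. This defines integer demands and a uniform routing in every block.

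These instances are cofacial. Indeed, suppose that the ends of a demand lie on a face $F$ of $G$, and let $F'$ be the face of the block that contains $F$. An end belonging to the block lies on the boundary of $F'$. An end outside the block lies inside $F'$, so a path starting there first meets the block on the boundary of $F'$.

Fix a node of $G$, and in each block let $r$ be the node nearest to it. Apply (2) to each block that is not a single edge, and concatenate the resulting paths. The occupancy of $v$ is the sum of its occupancies in the blocks, plus the total demand whose ends are separated by $v$. The last term does not depend on the routing. Every node plays the role of $r$ in all but at most one of its blocks, so the total error is at most $248$. •

### One face

**Lemma 4.2** *Let $G$ be a 2-connected plane graph and $F$ a face with at least three nodes, containing the ends of all demands. For every fractional routing $y$ there is an integer routing $z$ such that $o_z(v)\le o_y(v)+6$ for every node $v$, and $o_z(v)=0$ whenever $v\notin\partial F$ and $o_y(v)=0$.*

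*Proof.* Keep only $\partial F$ and the paths of positive weight. This subgraph is 2-connected, and working in it guarantees the last assertion.

Suppose that for some nodes $u,v$, a component $W$ of $G-\{u,v\}$ is disjoint from $\partial F$. Every path of $y$ meeting $W$ traverses it between $u$ and $v$. Replace $W$ by a new edge $uv$, both in the graph and in these paths. This preserves planarity, 2-connectivity and $\partial F$. Repeating the operation, we reach a circuit graph. Each of its edges $e$ represents a subgraph $G_e$ that meets the rest of the graph only in the ends of $e$. We first treat this reduced graph.

Let $B$ be a spanning tree given by Theorem 2.3. The edges outside $B$ form a spanning tree $T$ of the dual. Root $T$ at any face and give each of its edges $e$ length $o_y(e)$. For a face $p$, let $\pi(p)$ be its distance from the root in $T$, and put $\varphi(p)=\pi(p)-\lfloor\pi(p)\rfloor$. For an edge $e\notin B$ between faces $p$ and $q$, define

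$$g(e)=\big|\lfloor\pi(p)\rfloor-\lfloor\pi(q)\rfloor\big|.$$

If $Q$ is a possibly trivial path of $T$ with ends $p,q$, and $w$ is its face nearest the root, then

$$\sum_{e\in Q}\big(g(e)-o_y(e)\big)=2\varphi(w)-\varphi(p)-\varphi(q). \tag{3}$$

For $e\in B$ between faces $p$ and $q$, start with $g(e)=\lceil o_y(e)+\varphi(p)+\varphi(q)\rceil$. The number of nodes with $d_g(v)+d_h(v)$ odd is even, so some subgraph of $B$ has exactly these as its nodes of odd degree. Increase $g$ by one on that subgraph. Now $d_g+d_h$ is even everywhere, and

$$0\le g(e)-o_y(e)-\varphi(p)-\varphi(q)<2\qquad(e\in B). \tag{4}$$

Let $K$ be a bond containing $j$ edges of $B$; necessarily $j\ge1$. As a dual circuit, $K$ consists of these $j$ edges and $j$ paths of $T$. When we add (3) and (4) around it, the terms belonging to the ends of the paths cancel. Hence

$$0\le\sum_{e\in K}\big(g(e)-o_y(e)\big)<4j. \tag{5}$$

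By the left inequality, $g$ satisfies the edge-cut criterion. Theorem 2.1 gives an integer routing $z$ obeying $g$. For the bond formed by the edges at a node $v$ we have $j\le3$, so (5) and (1) give $o_z(v)<o_y(v)+6$.

It remains to restore the subgraphs $G_e$. In each of them, $y$ induces a flow of value $o_y(e)$ between the ends of $e$, and $o_z(e)\le g(e)<o_y(e)+4$. Scale this flow down, or add less than four units along one path, to give it value $o_z(e)$. By the integrality of node-capacitated single-commodity flows, there are $o_z(e)$ paths through $G_e$ that use each inner node $w$ at most $\lceil o_y(w)\rceil+4$ times. Substitute them for the occurrences of $e$. •

### Separating the faces

From now on $G,x,r$ are as in Claim 4.1. Double an edge at $r$, creating a face $\omega$ bounded by two parallel edges. Since (2) concerns only nodes, this is harmless. Let $\Phi$ be the set of faces. Assign each demand to a face other than $\omega$ that contains its ends. The paths of the demands assigned to $F$ are the **$F$-paths**, and $o_F$ denotes their occupancy. Thus $o_x=\sum_Fo_F$.

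Joining the ends of an $F$-path $P$ by a curve inside $F$ gives a simple closed curve. It divides $\Phi-\{F\}$ into two **sides**, one of which may be empty. An edge not on $\partial F$ belongs to $P$ exactly when its two faces are on different sides. This property determines the sides, because the dual remains connected after deleting $F$.

For $p,q\in\Phi-\{F\}$, let $\mu_F(p,q)$ be the total weight of the $F$-paths having $p$ and $q$ on different sides. Then $\mu_F$ satisfies the triangle inequality, and

$$\mu_F(p,q)=o_F(e)\quad\text{if }e\text{ is an edge between the faces }p,q\ne F. \tag{6}$$

The next lemma is a variant of standard uncrossing. A related nested structure, for shortest paths, is used in [8].

**Lemma 4.3** *Without increasing any occupancy, $x$ can be modified so that for all distinct $F,F'\in\Phi-\{\omega\}$ and all $p\in\Phi-\{F,F'\}$,*

$$\mu_F(p,F')=0\quad\text{or}\quad\mu_{F'}(p,F)=0. \tag{7}$$

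*Proof.* Suppose that (7) fails. Then some $F$-path $P$ separates $p$ from $F'$, and some $F'$-path $P'$ separates $p$ from $F$. Let $A$ and $A'$ be their respective sides containing $p$. Neither side contains $F$ or $F'$. Put $X=A\cap A'\neq\emptyset$, and let $J$ be the set of edges with exactly one face in $X$. Every node has even degree in $J$.

We claim that $J\subseteq E(P)\cup E(P')$. Let $e\in J$, and let $q$ be its face outside $X$. If $q\notin\{F,F'\}$, then $q\notin A$ or $q\notin A'$, so $e$ is in $P$ or in $P'$. If $q=F$, then the two faces of $e$ are on different sides of $P'$, so $e$ is in $P'$. The case $q=F'$ is symmetric.

It follows that the symmetric differences $E(P)\triangle J$ and $E(P')\triangle J$ together use no edge more often than $P$ and $P'$ do. They have the same nodes of odd degree as $P$ and $P'$, respectively, and so contain paths with the same ends. Replace $P$ and $P'$ by such paths. No edge occupancy increases, and by (1) no node occupancy does.

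If the total number of edges in the list of paths does not drop, then the two symmetric differences are themselves the new paths. They have $A-X$ and $A'-X$ as sides. Associate with each path the product of the sizes of its two sides. The sum of these products changes by

$$2|X|\big(|A\cup A'|-(|\Phi|-1)\big),$$

which is negative since $|A\cup A'|\le|\Phi|-2$. Hence the process terminates. •

We assume (7) from now on. Call a node $v$ **deep** for $F\ne\omega$ if $v\notin\partial F$, $o_F(v)>0$, and $\mu_F(p,\omega)>0$ for every face $p$ at $v$.

**Lemma 4.4** *Every node is deep for at most one face, and $r$ is deep for none.*

*Proof.* The second assertion holds because $\omega$ is a face at $r$. Suppose that $v$ is deep for two faces $F$ and $F'$. By (7) with $p=\omega$, we may assume that $\mu_{F'}(\omega,F)=0$. Every face $p$ at $v$ then has $\mu_{F'}(p,F)=\mu_{F'}(p,\omega)>0$, and so $\mu_F(p,F')=0$ by (7). Thus any two faces at $v$ have $\mu_F$-distance zero. By (6), $o_F(v)=0$, a contradiction. •

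**Lemma 4.5** *For each $F\neq\omega$, the demands assigned to $F$ have an integer routing $z_F$ with*

$$o_{z_F}(v)\le o_F(v)+\begin{cases}12&\text{if }v\in\partial F,\\ 6&\text{if }v\text{ is deep for }F,\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* Write $\mu=\mu_F$, and for faces $p,q\ne F$ put

$$\sigma(p)=(\mu(p,\omega)-6)^+,\qquad \mu'(p,q)=\min\{\mu(p,q),\ \sigma(p)+\sigma(q)\}.$$

In effect, the ball of radius six around $\omega$ is contracted. Since $\sigma\ge0$ and $|\sigma(p)-\sigma(q)|\le\mu(p,q)$, the function $\mu'$ satisfies the triangle inequality. Also $\mu(p,q)\le\mu(p,\omega)+\mu(q,\omega)\le\sigma(p)+\sigma(q)+12$, so

$$\mu-12\le\mu'\le\mu. \tag{8}$$

Define $g(e)=o_F(e)+6$ for $e$ on $\partial F$. For any other edge, between faces $p$ and $q$, define $g(e)=\mu'(p,q)$.

We check the edge-cut criterion for the demands assigned to $F$. A bond separating the ends of such a demand is a dual circuit $F,p_1,\dots,p_k,F$. Let $e$ and $e'$ be its two edges on $\partial F$. An $F$-path whose ends are separated by the bond uses an odd number of its edges. It therefore uses $e$, or uses $e'$, or has $p_1$ and $p_k$ on different sides. By (8), the demand across the bond is at most

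$$o_F(e)+o_F(e')+\mu(p_1,p_k)\le g(e)+g(e')+\mu'(p_1,p_k).$$

By the triangle inequality, this is at most the capacity of the bond. Theorem 2.1 gives a fractional routing $y$ obeying $g$. Let $z_F$ be obtained from $y$ by Lemma 4.2.

By (1), (6) and (8), we have $o_y(v)\le o_F(v)+6$ on $\partial F$ and $o_y(v)\le o_F(v)$ elsewhere. This proves the first two bounds.

Now let $v$ be neither on $\partial F$ nor deep. By Lemma 4.2 it is enough to show that

$$o_y(v)=0\quad\text{or}\quad o_y(v)\le o_F(v)-6. \tag{9}$$

This is clear if $o_F(v)=0$. Otherwise the faces around $v$ can be listed as $p_0,p_1,\dots,p_k=p_0$ with $\mu(p_0,\omega)=0$. If $\sigma$ vanishes on all of them, then $d_g(v)=0$ and (9) holds.

If it does not, let $i$ and $j$ be the first and last indices at which $\sigma$ is positive. The edges at $v$ crossed in going from $p_0$ to $p_i$ have total capacity at most $\sigma(p_i)=\mu(p_0,p_i)-6$. By (6) and the triangle inequality, their total $o_F$-value is at least $\mu(p_0,p_i)$. We have thus saved six units on these edges, and likewise six on the edges between $p_j$ and $p_k$. On the remaining edges at $v$ we have $g\le o_F$. Hence $d_g(v)\le2o_F(v)-12$, and (9) follows from (1). •

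### The boundary errors

A node may lie on many faces, so the error of twelve in Lemma 4.5 must still be dealt with.

**Lemma 4.6** *One can choose a set $N_F$ of at most two nodes of $\partial F$ for every face $F$ so that:*

(i) *for each node $v$, there are at most five faces $F$ with $v\in\partial F-N_F$, and there are none for $v=r$;*

(ii) *if $N_F=\{u,v\}$ with $u\ne v$, then $u$ and $v$ also lie on a common face other than $F$.*

*Proof.* The incidence graph of nodes and faces is simple, planar and bipartite. Any non-empty set $X$ of its vertices therefore induces at most $2(|X|-1)$ edges. By Proposition 2.4, it has an orientation with out-degree zero at $r$ and at most two elsewhere. Initially let $N_F$ be the set of out-neighbours of $F$. Each node is then omitted from $N_F$ for at most two of its faces.

For each $F$ violating (ii), join the two nodes of $N_F$ by an edge drawn inside $F$. These edges form a planar graph, which is simple because each such pair lies on only one face. A non-empty set $X$ induces at most $3(|X|-1)$ of them. Orient them with out-degree zero at $r$ and at most three elsewhere, and remove the tail of each edge from the corresponding $N_F$. Now (i) and (ii) hold. •

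For each $F\ne\omega$ and $v\in N_F$, we choose a **quota** $q_F(v)\in\{\lfloor o_F(v)\rfloor,\lceil o_F(v)\rceil\}$ such that

$$\sum_{v\in N_F}q_F(v)\ge\Big\lfloor\sum_{v\in N_F}o_F(v)\Big\rfloor\quad\text{for every }F, \tag{10}$$

$$\sum_{F:\,v\in N_F}q_F(v)\le\Big\lceil\sum_{F:\,v\in N_F}o_F(v)\Big\rceil\quad\text{for every }v. \tag{11}$$

The matrix of this system is the incidence matrix of a bipartite graph, and the numbers $o_F(v)$ form a fractional solution. Together with the bounds on the variables, the system thus defines a non-empty integral polytope. Taking a vertex that minimizes the left side of (11) for $v=r$, we also obtain

$$\sum_{F:\,r\in N_F}q_F(r)\le\sum_{F:\,r\in N_F}o_F(r). \tag{12}$$

**Lemma 4.7** *By at most 36 steps, each replacing one unit path of $z_F$ by a path along $\partial F$, we can ensure that $o_{z_F}(v)\le q_F(v)$ for all $v\in N_F$.*

*Proof.* Occupancies in $z_F$ are integers, so by Lemma 4.5 each quota is exceeded by at most twelve. If $N_F$ is empty there is nothing to do. If $N_F=\{u\}$, reroute at most twelve of the paths passing through $u$ along $\partial F-u$.

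Let $N_F=\{u,v\}$. Let $L$ and $R$ be the sets of internal nodes of the two $u$–$v$ paths in $\partial F$; one of them may be empty. Call a demand **transversal** if it has one end in $L$ and the other in $R$.

By Lemma 4.6(ii), there is a closed curve through $F$, $u$, another face and $v$ that meets $G$ only in $u$ and $v$. It separates $L$ from $R$. Every path of a transversal demand therefore passes through $u$ or $v$. The total transversal demand $\lambda$ is an integer not exceeding $o_F(u)+o_F(v)$, so (10) gives $\lambda\le q_F(u)+q_F(v)$.

Along $\partial F$, a transversal demand can be routed through exactly one of $u$ and $v$. Any other demand can be routed with neither as an internal node.

As long as $o_{z_F}(u)+o_{z_F}(v)>q_F(u)+q_F(v)$, the left side exceeds $\lambda$. Then either a transversal path passes through both nodes, or some other path passes through at least one. Rerouting this path as just described decreases the sum and increases neither term. After at most 24 steps the sum is at most $q_F(u)+q_F(v)$.

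At this point at most one quota is exceeded, say that of $u$, and by at most twelve. Reroute paths passing through $u$ along $\partial F-u$ until $o_{z_F}(u)=q_F(u)$. Each step lowers the occupancy of $u$ by one and raises that of $v$ by at most one. The sum does not increase, so both quotas are met at the end. •

We can now finish the proof of Theorem 3.1. Modify each $z_F$ as in Lemma 4.7. This adds at most 36 to the occupancy of a node on $\partial F$, and nothing elsewhere. Let $z$ be the union of the routings $z_F$. For a node $v$, the contributions to $o_z(v)-o_x(v)$ are as follows.

- The faces with $v\in\partial F-N_F$ contribute at most $5(12+36)=240$.
- The faces with $v\in N_F$ together contribute less than one, by (11).
- A face for which $v$ is deep contributes at most six, and there is at most one such face.
- No other face makes a positive contribution.

The total is at most 247. For $v=r$ there are no faces of the first or third kind, and by (12) those of the second kind contribute at most zero. This proves (2). • •

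## 5 Routing in acyclic digraphs

We now prove Theorem 3.4. A demand from $s$ to $t$ is represented by an arc of $H$ from $t$ to $s$, so each of its paths closes to a directed circuit of $G+H$. Part (A) combines the classical uncrossing of directed circuits with a selection from chains. It is a node counterpart of the congestion-two rounding in [3]. Part (B) realizes in the plane a familiar example from discrepancy theory, usually attributed to Hoffman, whose sets are the sibling sets and the root-to-leaf paths of a tree.

*Proof of* (A). We may assume that $G+H$ is connected. By introducing parallel demand arcs, we may also assume that all demands are one. Take a rational fractional routing $x$ obeying $c$, and write it as a list of directed circuits of equal weight, each containing exactly one demand arc.

Let $\Phi$ now be the set of faces of $G+H$. Let $A$ and $A'$ be the sets of faces to the left of two circuits in the list. Suppose that they **cross**, meaning that $A\cap A'$, $A-A'$, $A'-A$ and $\Phi-(A\cup A')$ are all non-empty.

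The boundaries of $A\cap A'$ and $A\cup A'$ are non-empty arc-disjoint unions of directed circuits. Together they use every arc exactly as often as the two original circuits do. Since $G$ is acyclic, every directed circuit contains a demand arc. Each of the two boundaries is therefore a single circuit with exactly one demand arc. Substituting them preserves all occupancies and decreases $\sum|A|\,|\Phi-A|$, taken over the list.

We may thus assume that no two circuits cross. Fix an outer face, and let $\operatorname{int}C$ be the set of faces inside a circuit $C$. Any two of these sets are nested or disjoint.

A circuit through a demand arc $f$ has exactly one of the two faces at $f$ inside it. The circuits through $f$ therefore form two chains, one of which has weight at least $1/2$. Let $C_f$ be the innermost circuit of that chain, and route the demand along $C_f-f$.

Suppose that $v$ is an internal node of $C_f-f$. Call $f$ **exceptional** if some circuit $C_f'$ of its chosen chain misses $v$. In that case $\operatorname{int}C_f'$ contains all faces at $v$, whereas $\operatorname{int}C_f$ contains some but not all of them.

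If two demands $f$ and $f'$ were exceptional, we could assume that $\operatorname{int}C'_{f'}\subseteq\operatorname{int}C'_f$. The set $\operatorname{int}C_f$ meets $\operatorname{int}C'_{f'}$ but does not contain it, so

$$\operatorname{int}C_f\subseteq\operatorname{int}C'_{f'}\subseteq\operatorname{int}C'_f.$$

The middle set would then contain exactly one of the faces at $f$. Hence $C'_{f'}$ would contain both $f$ and $f'$, which is impossible.

Every non-exceptional demand routed through $v$ contributes at least $1/2$ to $o_x(v)$, and an exceptional one contributes a positive amount. If $\ell\ge1$ of the chosen paths pass through $v$, then $c(v)\ge o_x(v)>(\ell-1)/2$. Thus $\ell\le2c(v)$. •

*Proof of* (B). We construct networks $M_j$, each with a first and a last node joined by a unique directed path, its **spine**. The network $M_0$ is a directed path with one internal node, called a **bottom node**.

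To form $M_j$, join $2k$ copies of $M_{j-1}$ in series, the $i$-th running from $p_{i-1}$ to $p_i$. The first node is $p_0$ and the last is $p_{2k}$. Add a **hub** $w$. For $i=1,\dots,2k$, add nodes $s_i,t_i$, the arcs

$$s_ip_{i-1},\qquad p_it_i,\qquad s_iw,\qquad wt_i,$$

and a unit demand from $s_i$ to $t_i$. The copies keep their own demands.

Each $s_i$ is a source and each $t_i$ is a sink. The supply digraph is therefore acyclic and its spine is unique. Each demand has exactly two paths, one through its hub and one through the spine of its copy.

For planarity, draw the copies in thin regions along a horizontal line. Place $s_1,t_1,\dots,s_{2k},t_{2k}$ in this order on a parallel line above it, and place $w$ above both. Draw the demand arcs $t_is_i$ along the upper line. No arcs cross, and $p_0$ and $p_{2k}$ remain on the outer face.

In $M_{2k}$, give capacity $k$ to all hubs and bottom nodes. Give every other node a capacity equal to the total demand. Split each demand equally between its two paths. Each hub is used by $2k$ half-paths. Each bottom node is also used by $2k$ half-paths, one from each level. Hence the capacities are obeyed.

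Consider an integer routing in which no hub has occupancy $2k$. At the top level, some demand avoids the hub and uses the spine of its copy of $M_{2k-1}$. Within that copy, some demand uses the spine of a copy of $M_{2k-2}$, and so on. We obtain $2k$ demands using nested spines. All of them pass through the bottom node of the last copy. •

The example has $n=k^{O(k)}$ nodes, so the additive excess can be $\Omega(\log n/\log\log n)$.

## 6 Algorithmic aspects

We verify the algorithmic assertion of Theorem 3.1. If only capacities are given, a fractional routing or a certificate that none exists is obtained from the usual arc-flow linear program. The flow decomposes into a polynomial number $m$ of paths.

After the preprocessing in Claim 4.1, the total demand is less than $m$ and the list has at most $m^2$ paths. Each step in Lemma 4.3 lexicographically decreases a pair of non-negative integers bounded by $m^2|V|$ and $m^2|\Phi|^2$. The uncrossing therefore takes polynomial time.

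The routing $y$ in Lemma 4.5 is found by linear programming. In a circuit graph, a spanning closed walk visiting each node at most twice can be found in polynomial time [6, 17]. The edges by which it first enters the nodes form a tree as in Theorem 2.3. The integer capacities in Lemma 4.2 are polynomially bounded, so the constructive proof of Theorem 2.1 in [14] runs in polynomial time.

Restoring the subgraphs $G_e$, finding the two orientations and choosing the quotas are network flow problems. Lemma 4.7 takes a bounded number of reroutings per face. The output is a polynomial list of paths with integer multiplicities.

## 7 Conclusion

For undirected cofacial instances, insisting on integer paths costs only a constant amount of capacity per node. The constant does not depend on the degrees, the capacities or the number of faces carrying demands. The only multicommodity theorem used in the proof is that of Okamura and Seymour, although the result covers instances for which the edge-cut criterion is not sufficient.

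The proof relies on moving a few paths onto the boundary of their face, in whichever direction is convenient. That freedom is missing in digraphs, and Theorem 3.4 shows that the additive bound fails there.

We do not know whether the constant in Theorem 3.1 can be lowered to one for integer node-capacities, as it can for rings. We also leave open whether the factor $1+\varepsilon$ in Corollary 3.3 can be removed, and whether an additive constant suffices in undirected planar graphs with arbitrary demands.
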